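# Excluded Minors and the Number of Breakpoints of Parametric Minimum-Cost Flows with a Fixed Number of Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum-cost flows with separable, strictly convex, piecewise quadratic costs. A fixed number of commodities have arbitrary demand vectors, all scaled by one parameter. For every minor-closed class of graphs, we determine whether the worst-case number of breakpoints of the optimal flow is polynomial, quasi-polynomial, or exponential in the number $N$ of cost pieces. For one commodity, it is polynomial if the class omits a fan, exponential if the class contains all nested Braess graphs, and superpolynomial but at most $2^{(\log N)^{O(1)}}$ otherwise. The power of $\log N$ necessarily depends on the class. For two or more commodities, the number of breakpoints is polynomial if the class omits a fan and exponential otherwise.

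**Keywords:** parametric flow • parametric quadratic program • graph minors • Braess graph • Wardrop equilibrium

## 1. Introduction

Let $G=(V,E)$ be a directed graph in which every edge $e$ has a strictly increasing, piecewise linear marginal cost $f_e$, and let $F_e(x)=\int_0^x f_e(s)\,\mathrm ds$. Given demand vectors $\mathbf q_1,\dots,\mathbf q_k\in\mathbb R^V$, the parametric mincost flow problem asks for the solutions, for all $\lambda\ge0$, of

$$
\begin{aligned}
\min\quad&\sum_{e\in E}F_e\Big(\sum_{i=1}^k x_{e,i}\Big)\\
\text{s.t.}\quad&\sum_{e\in\delta^-(v)}x_{e,i}-\sum_{e\in\delta^+(v)}x_{e,i}=\lambda q_{v,i}&&\text{for all }v\in V,\ i\le k,\\
&x_{e,i}\ge0&&\text{for all }e\in E,\ i\le k.
\end{aligned}\tag{1}
$$

When the $f_e$ are travel times, these solutions are the Wardrop equilibria at all levels of demand (Beckmann et al. [1]).

The optimal total flow is a piecewise linear function of $\lambda$. Klimm and Warode [17] give output-polynomial algorithms for (1), so the difficulty of the problem lies in the number of breakpoints. They settle this number at two extremes. It is at most linear for an $s$-$t$ flow in a series-parallel network with terminals $s$ and $t$, and it is exponential for a family of *nested Braess graphs*.

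This leaves open which networks have a small parametric solution. The standard restrictions do not help, because nested Braess graphs are planar and have bounded degree and bounded pathwidth. The argument for series-parallel networks does not extend either, because it rests on the monotonicity of the edge flows, which a single Wheatstone bridge destroys. In particular, one would like to know whether exponentially many breakpoints can have any cause other than the nesting of Braess' paradox.

### 1.1. Our Results

We answer these questions for all minor-closed classes of graphs and every fixed number of commodities. Two families of graphs decide the answer. The first consists of the nested Braess graphs. The second consists of the *fans*, that is, paths with one additional vertex joined to all others. Table 1 summarizes the classification, which is stated formally in Theorem 1.

**Table 1.** Worst-case number of breakpoints for instances with $N$ cost pieces and arbitrary demand vectors.

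| Minor-closed class | One commodity | Fixed $k\ge2$ |
|---|---|---|
| Omits some fan | $N^{O(1)}$ | $N^{O(1)}$ |
| Contains all fans, omits some nested Braess graph | Between $N^{\Omega(\log N)}$ and $2^{(\log N)^{O(1)}}$ | $2^{\Theta(N)}$ |
| Contains all nested Braess graphs | $2^{\Theta(N)}$ | $2^{\Theta(N)}$ |

The central result is the upper bound in the second row. It shows that, for one commodity, nested Braess graphs are the only obstruction to a quasi-polynomial output. The bound covers planar graphs with a bounded number of layers and graphs that become series-parallel after deleting a bounded number of vertices, with any number of sources and sinks. On these graphs, the single-commodity algorithm of [17] therefore runs in quasi-polynomial time without modification.

The form of this bound cannot be improved: for every $r$, some class in the second row has instances with $2^{\Omega(\log^r N)}$ breakpoints. A second commodity removes the intermediate regime altogether, because two commodities already produce exponentially many breakpoints on a fan.

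Three limitations should be noted. The power of $\log N$ in our upper bound comes from Ramsey's theorem and is very large. We do not treat an unbounded number of commodities. Finally, as in [17], a commodity may have several sources and sinks, and our lower bounds on fans use this freedom. The threshold between quasi-polynomial and exponential growth for one commodity also holds for $s$-$t$ flows.

### 1.2. Related Work

Exponential examples for linear costs go back to Zadeh [24]; see also Disser and Skutella [9]. The polynomial bound of Klimm and Warode [17] uses Duffin's [10] characterization of series-parallel networks. Related monotonicity results are due to Granot and Veinott [15] and Cominetti et al. [5]. Milchtaich [18] characterizes the undirected two-terminal networks without Braess' paradox. Cominetti et al. [6] study the behavior of multi-commodity equilibria at a breakpoint.

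For parametric shortest paths, Gusfield [16] obtains the bound $n^{O(\log n)}$ by divide and conquer, and Carstensen [4] and Mulmuley and Shah [19] give matching lower bounds. Gajjar and Radhakrishnan [11] extend the lower bound to planar graphs and note that bounded treewidth gives a polynomial bound. Nemesch et al. [20] survey the area. Our recursion in Section 4.4 is in the spirit of Gusfield's, but the two halves of a flow network interact through several real variables rather than through the choice of one vertex.

We use two structure theorems, on linked branch decompositions (Geelen et al. [13]) and on branch-depth (Gollin et al. [14]). Branch-depth was introduced by DeVos et al. [8], and Briański et al. [2] give a description of it that is related to our Lemma 3. Numbering separators along disjoint paths is a technique from well-quasi-ordering proofs (Robertson and Seymour [22], Geelen et al. [13]). The idea that signs cannot keep reversing along a planar strip comes from oscillation theory (Gantmacher and Krein [12]).

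## 2. Preliminaries

Graphs have no loops but may have parallel and antiparallel edges. Statements about minors refer to the underlying simple undirected graph. We write $m=|E|$ and denote the incidence matrix by $\boldsymbol\Gamma$, so that flow conservation reads $\boldsymbol\Gamma\mathbf X=\lambda\mathbf Q$. We assume that (1) is feasible. The function $f_e$ has $p_e$ linear pieces and may have jumps. The *size* of the instance is $N=\sum_e p_e\ge m$.

For $\mathbf x\in\mathbb R^k$, let $\hat F_e(\mathbf x)=F_e(\sum_i x_i)$ if $\mathbf x\ge0$, and $\hat F_e(\mathbf x)=\infty$ otherwise. A flow $\mathbf X$ with rows $\mathbf x_e$ is optimal if and only if there are potentials $\boldsymbol\Pi\in\mathbb R^{V\times k}$ such that the rows of $\boldsymbol\tau=\boldsymbol\Gamma^\top\boldsymbol\Pi$ satisfy $\boldsymbol\tau_e\in\partial\hat F_e(\mathbf x_e)$.

The graph of $\partial\hat F_e$ is a union of at most $2^{k+1}p_e$ polyhedra, one for each choice of a support and of a piece or jump of $f_e$. The optimal total flow $\mathbf z(\lambda)$, where $z_e=\sum_i x_{e,i}$, is unique by strict convexity. Hence, for fixed $k$, it is continuous and piecewise linear with $2^{O(N)}$ breakpoints. Every piecewise linear solution $\mathbf X(\lambda)$ has at least these breakpoints, and linear interpolation gives a solution with no others. (On the last piece, use a limit point of $\mathbf X(\lambda)/\lambda$ as the direction.)

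### 2.1. Problem Statement and Main Theorem

The *fan* $G^{\mathsf F}_j$ consists of a path on $j$ vertices, the *rim*, and a *hub* joined to every rim vertex by a *spoke*. The *chain* $Z_\ell$ has $\ell$ levels of two vertices each and all four edges between consecutive levels. The *nested Braess graph* $G^{\mathsf B}_j$ is $Z_{j+1}$ with an additional edge inside the last level. It is a minor of $Z_{j+2}$.

All these graphs are planar. Thus, excluding any one of them as a minor bounds the branch-width (Robertson and Seymour [21, 23]). Large chains have large fan minors, as is seen by contracting a path through all levels.

For a class $\mathcal G$, let $\beta_k(\mathcal G,N)$ be the maximum number of breakpoints of $\mathbf z$ over all instances of size at most $N$ with $k$ commodities on graphs in $\mathcal G$.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class, and let $k\ge1$ be fixed.*

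i. *If $\mathcal G$ omits some fan, then $\beta_k(\mathcal G,N)\le N^{O(1)}$.*

ii. *If $\mathcal G$ contains all fans and omits some nested Braess graph, then $N^{\Omega(\log N)}\le\beta_1(\mathcal G,N)\le2^{(\log N)^{O(1)}}$.*

iii. *If $\mathcal G$ contains all nested Braess graphs, then $\beta_1(\mathcal G,N)=2^{\Theta(N)}$.*

iv. *If $\mathcal G$ contains all fans and $k\ge2$, then $\beta_k(\mathcal G,N)=2^{\Theta(N)}$.*

*The implied constants depend only on $\mathcal G$ and $k$.*

### 2.2. Reduction to Electrical Flows

An *electrical instance* has differentiable, strongly convex costs and no sign constraints. For the upper bounds, it suffices to treat such instances. For $\varepsilon>0$, define

$$F_e^\varepsilon(\mathbf x)=\min_{\mathbf y}\Big\{\hat F_e(\mathbf y)+\frac{\|\mathbf x-\mathbf y\|^2}{2\varepsilon}\Big\}+\frac\varepsilon2\|\mathbf x\|^2 .$$

Let $\mathbf X^\varepsilon(\lambda)$ minimize $\sum_eF^\varepsilon_e(\mathbf x_e)$ subject to $\boldsymbol\Gamma\mathbf X=\lambda\mathbf Q$.

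**Lemma 1.** *The gradient $g_e=\nabla F_e^\varepsilon$ is Lipschitz continuous, and its graph is a union of at most $2^{k+1}p_e$ polyhedra. If $\mathbf X^\varepsilon$ has at most $b$ breakpoints for every $\varepsilon>0$, then so does $\mathbf z$.*

**Proof.** The first term of $F_e^\varepsilon$ is a Moreau envelope. Hence $g_e$ is Lipschitz, and its graph is the image of the graph of $\partial\hat F_e$ under the linear map

$$(\mathbf x',\boldsymbol\tau')\mapsto\big(\mathbf x'+\varepsilon\boldsymbol\tau',\ \boldsymbol\tau'+\varepsilon(\mathbf x'+\varepsilon\boldsymbol\tau')\big).$$

Fix $\lambda$. Let $(\mathbf X,\boldsymbol\tau)$ and $(\mathbf X^\varepsilon,\boldsymbol\tau^\varepsilon)$ satisfy the optimality conditions of the two problems, and let $(\mathbf X',\boldsymbol\tau')$ be the preimage of the second pair. Circulations are orthogonal to potential differences, so

$$0=\langle\mathbf X^\varepsilon-\mathbf X,\boldsymbol\tau^\varepsilon-\boldsymbol\tau\rangle=\langle\mathbf X'-\mathbf X,\boldsymbol\tau'-\boldsymbol\tau\rangle+\varepsilon\langle\boldsymbol\tau',\boldsymbol\tau'-\boldsymbol\tau\rangle+\varepsilon\langle\mathbf X^\varepsilon,\mathbf X^\varepsilon-\mathbf X\rangle .$$

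Let $\alpha>0$ be the least slope of the $f_e$, and let $\mathbf z'$ be the total flow of $\mathbf X'$. We obtain

$$2\alpha\|\mathbf z'-\mathbf z\|^2+\varepsilon\|\boldsymbol\tau'\|^2\le\varepsilon\big(\|\boldsymbol\tau\|^2+\|\mathbf X\|^2\big).$$

Thus, the total flow of $\mathbf X^\varepsilon=\mathbf X'+\varepsilon\boldsymbol\tau'$ converges pointwise to $\mathbf z$. Every breakpoint of $\mathbf z$ is witnessed by three nearby noncollinear points of its graph, and these witnesses persist for small $\varepsilon$. □

### 2.3. Outline and Organization of the Paper

Section 3 proves the polynomial bound. Without large fans, the network splits into independent parts once a bounded number of parameters is added, and a bounded number of such splits reduces it to single edges.

Section 4 proves the quasi-polynomial bound. We compare two linear pieces of the solution through the signs of the differences of their flows and potentials. This comparison distinguishes one piece from the other unless some difference reverses its signs many times along a sequence of separators. Such reversals force a nested Braess minor.

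Section 5 contains the lower bounds, and Section 6 assembles the classification.

## 3. Multi-Commodity Flows in Graphs Without Large Fans

Let $T$ be a maximal spanning forest and $C=E\setminus T$. Circulations are described by $\mathbf x_T=\mathbf M\mathbf x_C$ for a matrix $\mathbf M\in\mathbb R^{T\times C}$. The optimality conditions for $\mathbf X^\varepsilon$ have the form

$$\mathbf X_T=\mathbf M\mathbf X_C+\mathbf s_T,\qquad\boldsymbol\tau_C=-\mathbf M^\top\boldsymbol\tau_T+\mathbf s_C,\qquad\boldsymbol\tau_e=g_e(\mathbf x_e)\ \text{ for all }e,\tag{2}$$

where $\mathbf s\in\mathbb R^{E\times k}$ depends linearly on $\lambda$.

We study (2) for arbitrary real $\mathbf M$ and $\mathbf s$. It expresses that $\mathbf X_C$ minimizes the strongly convex function $\sum_eF_e^\varepsilon(\mathbf x_e)-\langle\mathbf s_C,\mathbf X_C\rangle$. Hence, it has a unique solution, which is continuous in $\mathbf s$.

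A matrix with $|E|=1$ is *$(0,w)$-decomposable*. A matrix is *$(d,w)$-decomposable* if $E$ has a partition such that

$$\operatorname{rank}\mathbf M[T\cap U,\,C\setminus U]\le w\quad\text{for every union }U\text{ of parts}\tag{3}$$

and the diagonal block of every part is $(d-1,w)$-decomposable.

**Lemma 2.** *For every $j$, there is $d$ such that $\mathbf M$ is $(d,d)$-decomposable whenever $G$ has no $G_j^{\mathsf F}$ minor.*

**Proof.** Gollin et al. [14] prove the following. For all $n$ and $w$, there is $d$ such that every matroid of branch-width at most $w$ with no minor isomorphic to the cycle matroid of $G^{\mathsf F}_n$ has branch-depth at most $d$. For a matroid with at least two elements, this means that the elements are the leaves of a tree of radius at most $d$ in which every union $U$ of branches at an inner node satisfies

$$r(U)+r(E\setminus U)-r(E)\le d.$$

For the cycle matroid of $G$, the left-hand side equals $\operatorname{rank}\mathbf M[T\cap U,C\setminus U]+\operatorname{rank}\mathbf M[T\setminus U,C\cap U]$. Rooting the tree at its center therefore gives the required partitions. The cycle matroid has bounded branch-width because $G$ does, so it remains to exclude the matroid minor for $n=2j$.

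Suppose that a minor of $G$ has this cycle matroid. It has a forest $s_1,\dots,s_n$ and edges $r_1,\dots,r_{n-1}$ such that each $\{s_i,r_i,s_{i+1}\}$ is a triangle. Thus, $s_{i+1}$ arises from $s_i$ by moving one end along $r_i$ to a new vertex. The edges $r_i$ form two disjoint paths on $n+1$ vertices in total, and every vertex has a neighbor on the other path. Contracting the shorter path gives a $G^{\mathsf F}_j$ minor. □

**Lemma 3.** *If (3) holds, then $\mathbf M=\mathbf M_0+\mathbf M_1$, where $\mathbf M_0$ is block diagonal with respect to the partition and $\operatorname{rank}\mathbf M_1\le w+4w^2$.*

**Proof.** Let $\mathbf M[I,J]$ be a largest nonsingular submatrix, possibly empty, such that no part meets both $I$ and $J$. Its order is at most $w$. Call the at most $2w$ parts meeting $I\cup J$ special.

If row $e$ and column $f$ lie in different nonspecial parts, maximality gives $M_{ef}=\mathbf M[e,J]\,\mathbf M[I,J]^{-1}\mathbf M[I,f]$. All these entries are thus matched by one matrix of rank at most $w$ that is supported on the nonspecial rows and columns. By (3), the remaining off-diagonal blocks are covered by two matrices of rank at most $w$ for each special part, one for its rows and one for its columns. □

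**Theorem 2.** *For all $j$ and $k$, instances with $k$ commodities and no $G^{\mathsf F}_j$ minor have $N^{O(1)}$ breakpoints.*

**Proof.** For an affine space $\mathcal S$, let $\operatorname{Sol}(\mathbf M,\mathcal S)$ be the set of solutions $(\mathbf X,\boldsymbol\tau)$ of (2) with $\mathbf s\in\mathcal S$. Note that $\mathbf s$ is a linear function of the solution and also determines it. Hence, on every convex subset of $\operatorname{Sol}(\mathbf M,\mathcal S)$, the solution is an affine function of $\mathbf s$.

We claim that if $\mathbf M$ is $(d,w)$-decomposable and $\dim\mathcal S\le r$, then $\operatorname{Sol}(\mathbf M,\mathcal S)$ is a union of $N^{O(1)}$ convex sets, with constants depending on $d,w,r,k$. By Lemmas 1 and 2, the case $r=1$ proves the theorem.

We use induction on $d$. For $d=0$, the set is the intersection of the graph of one $g_e$ with an affine space.

For $d>0$, apply Lemma 3 and put $\rho=w+4w^2$. A solution for $(\mathbf M,\mathbf s)$ is a solution for $(\mathbf M_0,\mathbf s')$ with

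$$\mathbf s'_T=\mathbf s_T+\mathbf M_1\mathbf X_C,\qquad\mathbf s'_C=\mathbf s_C-\mathbf M_1^\top\boldsymbol\tau_T .$$

All these $\mathbf s'$ lie in an affine space $\mathcal S'$ of dimension at most $r'=r+2k\rho$. Therefore, $\operatorname{Sol}(\mathbf M,\mathcal S)$ is the intersection of $\operatorname{Sol}(\mathbf M_0,\mathcal S')$ with an affine space, and it suffices to cover the latter set.

The system for $\mathbf M_0$ splits into at most $m$ independent blocks, each of which is $(d-1,w+\rho)$-decomposable. By induction, the solution of a block is a continuous function on $\mathcal S'$ that agrees at every point with one of $P=N^{O(1)}$ affine maps. For every two distinct maps of the same block, choose a hyperplane containing all points where they agree.

By continuity, each block uses a single map on each open cell of the resulting arrangement, and hence on its closure. There are at most $(mP^2+1)^{r'}$ cells, which proves the claim. □

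## 4. Single-Commodity Flows in Graphs Without Large Nested Braess Graphs

### 4.1. Reversing Sections

A *section* of width $w$ is a graph $S$ with $w$ vertex-disjoint paths, called *tracks*. Track $i$ joins the *terminals* $a_i$ and $b_i$, and it is *trivial* if $a_i=b_i$. The *product* of a sequence of sections of equal width identifies $b_i$ in each section with $a_i$ in the next. Contracting the tracks of one section and deleting the rest of it removes that section from the product.

**Definition 1.** A section is *reversing* if it has a nonzero signed flow $\mathbf x$, with net inflows $y(v)$, and potentials $\boldsymbol\pi$ such that

a. $\operatorname{sgn}x_e=\operatorname{sgn}(\pi_v-\pi_u)$ for every edge $e=(u,v)$;

b. $y(v)=0$ for every vertex that is not a terminal;

c. $\operatorname{sgn}y(a_i)=\operatorname{sgn}y(b_i)$ for every nontrivial track $i$;

d. $\operatorname{sgn}(\pi_{a_i}-\pi_{a_l})=-\operatorname{sgn}(\pi_{b_i}-\pi_{b_l})$ for all $i,l$.

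The basic example is one level of a nested Braess graph, with the flow on the two edges that cross between the tracks. We show that many reversing sections of any kind force a nested Braess minor. Let $S^\infty$ be the product of copies of $S$ indexed by $\mathbb Z$, and let $\sigma$ be the shift by one copy.

**Lemma 4.** *If $S$ is reversing, there are $h\ge1$ and a two-way infinite path $P$ in $S^\infty$ that avoids the trivial tracks, such that $\sigma^{2h}$ translates $P$ along itself and $P,\sigma P,\dots,\sigma^{2h-1}P$ are pairwise disjoint.*

**Proof.** In copy $n$, delete the edges with zero flow and orient the others in the direction of $(-1)^n\mathbf x$. Then $\sigma$ reverses all arcs.

By (d), the potentials $(-1)^n\boldsymbol\pi$ of consecutive copies order their common vertices in the same way. After applying a suitable increasing bijection of $\mathbb R$ in each copy, they combine to a height function on $S^\infty$. By (a), the height increases strictly along arcs, so the digraph is acyclic.

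Every vertex outside the trivial tracks that has an entering arc also has a leaving arc. For nonterminals, this follows from (b). For a terminal, it follows from (c), since its net inflows in its two copies have opposite signs or both vanish.

By (d), all trivial tracks have the same potential. An edge with nonzero flow has an end with a different potential, so in copy $0$ or $1$ some arc has its head above all trivial tracks. Following arcs from there gives an infinite directed path that avoids them.

Because $\sigma^2$ has finitely many orbits, this path has a subpath from a vertex $v$ to $\sigma^cv$ with $c\ne0$ even. Choose a shortest such subpath, and let $P$ be the directed path obtained by concatenating its shifts by multiples of $c$. Put $h=|c|/2$.

Suppose that $u$ and $\sigma^iu$ both lie on $P$. If $i$ is even, minimality of the subpath implies that $c$ divides $i$. If $i$ is odd, then $\sigma^i$ turns the directed path from $u$ to $\sigma^cu$ into one from $\sigma^{i+c}u$ to $\sigma^iu$. But $P$ also leads from $\sigma^iu$ to $\sigma^{i+c}u$, which contradicts acyclicity. □

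The next fact is known from the theory of rooted minors (see Demasi [7]). We include a short proof.

**Lemma 5.** *Let $u,v,u',v'$ be distinct vertices. Suppose there are disjoint paths $P$ from $u$ to $u'$ and $Q$ from $v$ to $v'$, and disjoint paths $P'$ from $u$ to $v'$ and $Q'$ from $v$ to $u'$. Then the four vertices lie in disjoint connected sets such that the sets of $u$ and $v$ are both adjacent to the sets of $u'$ and $v'$.*

**Proof.** Let $uy$ be the first edge of $P'$. If $y\notin Q$, then $y$ is none of the four vertices, and contracting $uy$ preserves the hypothesis. By induction, we may therefore assume $y\in Q-v$. Likewise, we may assume that the first edge of $Q'$ ends in $P-u$. Take the sets $\{u\}$, $\{v\}$, $P-u$, and $Q-v$. □

**Lemma 6.** *For all $j$ and $\omega$, there is $L_0$ such that every product of sections of width at most $\omega$, at least $L_0$ of which are reversing, has a $G_j^{\mathsf B}$ minor.*

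**Proof.** For a reversing section, the union of the $2h$ paths of Lemma 4 is invariant under $\sigma$. Its edges in one copy form paths between terminals. Suppressing the nonterminal vertices gives a graph $H$ on the terminals. We call $H$, together with the set of trivial tracks, the *skeleton* of the section.

The number of skeletons is bounded in terms of $\omega$. If $L_0$ is large, we may thus remove sections and assume that the product consists of as many sections as we wish, all with the same skeleton. For convenience, extend it infinitely in both directions by further such sections. The minor will use only a number of consecutive sections that is bounded in terms of $H$ and $j$.

The product contains a subdivision of $H^\infty$. In $H^\infty$, there are disjoint paths $P$ and $Q=\sigma^hP$ that run from one end to the other and are exchanged by $\sigma^h$. We use the same names for their subdivisions.

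Consider a window of $h$ consecutive sections, and delete the edges of $P\cup Q$ inside it. The pattern of $P\cup Q$ has period $h$. Hence, identifying corresponding terminals at the two ends of the window restores two disjoint paths, in which the part of $P$ before the window is joined to the part of $Q$ after it, and vice versa. The nontrivial tracks through the window realize this identification.

Choose terminals $u,u'$ on $P$ and $v,v'$ on $Q$ before and after all visits of these paths to the window. The union of $P[u,u']$, $Q[v,v']$, and the nontrivial tracks of the window satisfies the hypothesis of Lemma 5. It meets $P\cup Q$ only in the two subpaths, and by periodicity it occupies a bounded number of consecutive sections.

Take $j+1$ windows so far apart that these unions are disjoint. Applying Lemma 5 to each and contracting the segments of $P$ and $Q$ between them gives $Z_{j+2}$. □

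### 4.2. Decomposing the Graph

For the rest of Section 4, the graph $G$ has no $G^{\mathsf B}_j$ minor. Its branch-width is at most some $\omega$ depending on $j$, and $L_0$ is as in Lemma 6. We may assume $m\ge2$.

For $U\subseteq E$, let $\partial U$ be the set of vertices incident with both $U$ and $E\setminus U$. The function $|\partial U|$ is symmetric and submodular. Every integer-valued symmetric submodular function has a linked branch decomposition of optimal width (Geelen et al. [13, theorem 2.1]).

After rooting, this is a binary tree whose leaves are the edges of $G$, with the following properties. Let $E_t$ be the set of leaves below node $t$, and call $|\partial E_t|$ the *width* of $t$. All widths are at most $\omega$. If $t$ is an ancestor of $u$, then $\min\{|\partial U|:E_u\subseteq U\subseteq E_t\}$ is the least width on the path from $t$ to $u$. We also fix a left and a right child of every inner node.

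Call $t$ *linked* to a proper descendant $u$ if both have the least width on the path between them. By Menger's theorem, $E_t\setminus E_u$ then contains $|\partial E_t|$ disjoint, possibly trivial, paths from $\partial E_t$ to $\partial E_u$.

We number the vertices of each $\partial E_u$ from the root downward. If $u$ has a linked ancestor, we transport the numbering from the lowest one along such paths. Otherwise, we choose it arbitrarily. By concatenating paths, $E_t\setminus E_u$ becomes a section with the numbered terminals $\partial E_t$ and $\partial E_u$ for *every* linked pair. Consecutive sections along a path of the tree form a product that is a subgraph of $G$.

A *block* is a set of edges obtained from some $E_t$ by removing at most three sets $E_u$.

**Lemma 7.** *The set $E$ can be split recursively into two blocks, with recursion depth $O(\log m)$, until every block has at most one edge.*

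**Proof.** We split connected sets of tree nodes and take their leaves as blocks. A *hole* of such a set is a node outside it whose parent is inside.

If there are at most two holes, cut a tree edge so that both sides contain at most three quarters of the nodes. Each side has at most three holes. If there are three holes, two of them have a lowest common ancestor that is not an ancestor of the third. Cutting above this node leaves two holes on each side. Thus, every two rounds shrink the sets by a constant factor. □

### 4.3. Comparing Two Regimes

Fix $k=1$ and an electrical instance from Lemma 1. Each $g_e:\mathbb R\to\mathbb R$ is strictly increasing. Partition $\mathbb R$ into at most $4N$ disjoint intervals on which it is affine.

A *regime* $\mathbf r$ on a block $B$ selects one interval $r_e$ for every $e\in B$. Let $K_B(\mathbf r)$ be the set of all $(\lambda,\mathbf x,\boldsymbol\pi)\in\mathbb R\times\mathbb R^E\times\mathbb R^V$ with $\boldsymbol\Gamma\mathbf x=\lambda\mathbf q$ and

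$$x_e\in r_e,\qquad\pi_v-\pi_u=g_e(x_e)\qquad\text{for all }e=(u,v)\in B.$$

This set is convex. The regime is *feasible* if the set is nonempty.

For distinct feasible regimes $\mathbf r,\mathbf r'$, consider the convex set $D=K_B(\mathbf r)-K_B(\mathbf r')$. Every $\mathbf d=(\lambda,\mathbf x,\boldsymbol\pi)\in D$ satisfies

$$\boldsymbol\Gamma\mathbf x=\lambda\mathbf q,\qquad\operatorname{sgn}x_e=\operatorname{sgn}(\pi_v-\pi_u)\quad\text{for all }e=(u,v)\in B,\tag{4}$$

and $x_e\ne0$ whenever $r_e\ne r'_e$. We now extract a bounded amount of information from $D$ that distinguishes it from $-D$.

The *state* $\psi_t(\mathbf d)$ at a node $t$ lists $\lambda$, the potential differences between the numbered vertices of $\partial E_t$, and their net inflows through the edges in $E_t$. We pad it with zeros to length $\kappa=1+\omega^2+\omega$.

Write $e\wedge e'$ for the lowest common ancestor of two leaves. Both $e\wedge e'$ and $e'\wedge e''$ are ancestors of $e'$. Let $\mu(e,e',e'')$ be the highest node of least width on the path between them, ends included.

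For a tuple $\mathbf e=(e_0,\dots,e_n)$ of edges, we make three definitions.

- Its *shape* records the left-to-right order of the $e_i$, including equalities, the ancestor relations among the nodes $e_i\wedge e_{i'}$, and the widths of all nodes $\mu(e_i,e_{i'},e_{i''})$.
- The linear map $\Psi_{\mathbf e}(\mathbf d)$ lists the flows $x_{e_i}$ and, for all triples of indices, the states at $\mu(e_i,e_{i'},e_{i''})$.
- Its *sign set* is $\Sigma(\mathbf e)=\{\operatorname{sgn}\Psi_{\mathbf e}(\mathbf d):\mathbf d\in D\}$.

Put $L=3(L_0+\kappa+3)+1$. The number of possible pairs of a shape and a sign set for tuples of length $L+1$ is bounded in terms of $j$. By Ramsey's theorem, there is $R$ such that every coloring of the $L$-subsets of $\{1,\dots,R\}$ with such pairs has an $(L+1)$-set all of whose $L$-subsets have the same color.

**Definition 2.** The *profile* $\Lambda_B(\mathbf r,\mathbf r')$ is the set of all pairs $(s,\mathcal A)$, with $\mathcal A$ a set of sign vectors, such that some tuple $\mathbf e$ of $2^R$ edges in $B$ has shape $s$ and satisfies $\Sigma(\mathbf e)\subseteq\mathcal A$.

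Profiles are subsets of a finite set that depends only on $j$. We write $-\Lambda$ for the result of negating all sign vectors. Then

$$\Lambda_B(\mathbf r',\mathbf r)=-\Lambda_B(\mathbf r,\mathbf r'),\qquad\Lambda_{B'}(\mathbf r|_{B'},\mathbf r'|_{B'})\subseteq\Lambda_B(\mathbf r,\mathbf r')\tag{5}$$

for every block $B'\subseteq B$ on which the regimes differ. The inclusion holds because passing to $B'$ leaves fewer tuples and enlarges $D$.

We need the following special case of Browder's [3] fixed point theorem.

**Lemma 8.** *Let $\Psi^-,\Psi^+$ be linear maps to the same space $\mathbb R^n$, and let $D$ be nonempty and convex. Suppose that for every $\mathbf d\in D$, there is $\mathbf d'\in D$ with $\operatorname{sgn}\Psi^-(\mathbf d')=-\operatorname{sgn}\Psi^+(\mathbf d)$. Then some $\mathbf d\in D$ satisfies $\Psi^-_\alpha(\mathbf d)\Psi^+_\alpha(\mathbf d)<0$ in every coordinate $\alpha$ with $\Psi^-_\alpha(\mathbf d)\ne0$.*

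**Proof.** For every sign vector $\mathbf s$ attained by $\Psi^-$ on $D$, choose a point $\mathbf d_{\mathbf s}\in D$ attaining it, and let

$$w_{\mathbf s}(\mathbf d)=\prod_{\alpha:\,s_\alpha\ne0}\max\{0,-s_\alpha\Psi^+_\alpha(\mathbf d)\}.$$

For every $\mathbf d\in D$, the weight of $\mathbf s=-\operatorname{sgn}\Psi^+(\mathbf d)$ is positive. Thus, $\mathbf d\mapsto\sum_{\mathbf s}w_{\mathbf s}(\mathbf d)\mathbf d_{\mathbf s}/\sum_{\mathbf s}w_{\mathbf s}(\mathbf d)$ maps the convex hull of the $\mathbf d_{\mathbf s}$ continuously to itself. By Brouwer's theorem, it has a fixed point $\mathbf d$.

If $\Psi^-_\alpha(\mathbf d)>0$, some $\mathbf s$ of positive weight has $s_\alpha=1$, and therefore $\Psi^+_\alpha(\mathbf d)<0$. The other sign is symmetric. □

**Lemma 9.** *For distinct feasible regimes $\mathbf r,\mathbf r'$ on a block $B$, we have $\Lambda_B(\mathbf r,\mathbf r')\ne-\Lambda_B(\mathbf r,\mathbf r')$.*

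**Proof.** Suppose that equality holds. For every nonempty $A\subseteq B$ with $|A|\le2^R$, there is then a map $\varphi:A\to B$ such that every tuple $\mathbf a$ of elements of $A$ satisfies

$$\varphi(\mathbf a)\text{ has the shape of }\mathbf a,\qquad\Sigma(\varphi(\mathbf a))\subseteq-\Sigma(\mathbf a).\tag{6}$$

Indeed, list $A$, with repetitions, in a tuple $\mathbf e$ of length $2^R$ and shape $s$. The profile contains $(s,-\Sigma(\mathbf e))$, and a tuple witnessing this defines $\varphi$. The shape and sign set of $\mathbf a$ are obtained from those of $\mathbf e$ by selecting indices, which gives (6).

Fix an edge $e\in B$ on which the two regimes differ.

**Claim 1.** There are edges $e=e_0,e_1,\dots,e_{L+1}$ in $B$ such that $\mathbf e^-=(e_0,\dots,e_L)$ and $\mathbf e^+=(e_1,\dots,e_{L+1})$ have the same shape and $\Sigma(\mathbf e^+)\subseteq-\Sigma(\mathbf e^-)$.

*Proof of Claim 1.* Let $A_0=\{e\}$. For $i=1,\dots,R$, choose $\varphi_i$ on $A_{i-1}$ as in (6), and put $A_i=A_{i-1}\cup\varphi_i(A_{i-1})$. Then $|A_i|\le 2^i$. For $I=\{i_1<\dots<i_n\}$, define

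$$\mathbf e(I)=\big(e,\ \varphi_{i_n}(e),\ \varphi_{i_n}\varphi_{i_{n-1}}(e),\ \dots,\ \varphi_{i_n}\cdots\varphi_{i_1}(e)\big).$$

Color every $L$-set $I$ by the shape and sign set of $\mathbf e(I)$. There are $i_1<\dots<i_{L+1}$ such that $I=\{i_1,\dots,i_L\}$ and $I'=\{i_2,\dots,i_{L+1}\}$ have the same color. For the tuple $\mathbf e(I\cup I')$, we have $\mathbf e^-=\mathbf e(I')$ and $\mathbf e^+=\varphi_{i_{L+1}}(\mathbf e(I))$. Now apply (6). △

Let $\mathbf d=(\lambda,\mathbf x,\boldsymbol\pi)$ be given by Lemma 8 for the maps $\Psi_{\mathbf e^-}$ and $\Psi_{\mathbf e^+}$, and put $t_i=\mu(e_i,e_{i+1},e_{i+2})$ for $0\le i<L$. Comparing corresponding coordinates gives three facts.

1. We have $\lambda=0$, because $\lambda$ is a common coordinate of both maps.
2. The flows $x_{e_0},\dots,x_{e_{L+1}}$ are nonzero and alternate in sign, because $x_{e_0}\ne0$.
3. Every nonzero coordinate of $\psi_{t_i}(\mathbf d)$ has the opposite sign in $\psi_{t_{i+1}}(\mathbf d)$. The supports can only grow, so the two sign vectors are exactly opposite for all but at most $\kappa$ indices $i$.

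By the second fact, $e_i\ne e_{i+1}$. Because the two shapes agree, the leaves $e_i$ are strictly monotone in the left-to-right order. Hence, the nodes $u_i=e_i\wedge e_{i+1}$ satisfy $u_i\ne u_{i+1}$: the leaf $e_{i+1}$ lies below the left child of one and below the right child of the other.

Using the shapes again, $u_0,\dots,u_L$ lie in this order on an ascending or descending path. The nodes $t_i$ all have the same width, which is the least width on that path. We thus obtain $L_0+\kappa+3$ consecutive sections $S_i$, where $S_i$ lies between $t_{3i}$ and $t_{3i+3}$. The node $u_{3i+2}$ lies strictly between these two nodes. Therefore, $S_i$ contains $e_{3i+2}$ or $e_{3i+3}$, and $\mathbf x$ is nonzero on $S_i$.

At most three sections are not contained in $B$. To see this, write $B$ as $E_t$ with at most three sets $E_u$ removed. Our path lies in the subtree of $t$. A removed set $E_u$ contains no $e_i$, so $u$ is neither on the path nor an ancestor of it. Consequently, $E_u$ meets at most one section.

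Discard these sections and the at most $\kappa$ sections containing an exceptional step of the third fact. At least $L_0$ sections remain. In each, the states at the upper end $t'$ and the lower end $t''$ have opposite signs, because they are three steps apart.

We check that these sections are reversing. Conditions (a) and (b) follow from (4) and $\lambda=0$. Condition (d) follows from the opposite states. For a nontrivial track, $a_i\in\partial E_{t'}$ has no edge in $E_{t''}$, so $y(a_i)$ is the inflow recorded at $t'$. All edges at $b_i\in\partial E_{t''}$ lie in $E_{t'}$, so by conservation $y(b_i)$ is the negative of the inflow recorded at $t''$. This gives (c).

Lemma 6 now yields a $G^{\mathsf B}_j$ minor, a contradiction. □

### 4.4. Counting Regimes

**Theorem 3.** *For every $j$, there is $h$ such that single-commodity instances with no $G_j^{\mathsf B}$ minor have at most $2^{O(\log^{h+1}N)}$ breakpoints.*

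**Proof.** List all pairs $\{\Lambda,-\Lambda\}$ of possible profiles with $\Lambda\ne-\Lambda$ as $\pm\Lambda_1,\dots,\pm\Lambda_h$, in order of nondecreasing cardinality. By Lemma 9, we can define a label $\ell_B(\mathbf r,\mathbf r')=\pm i$ by $\Lambda_B(\mathbf r,\mathbf r')=\pm\Lambda_i$.

By (5), exchanging the regimes negates the label. Restricting them to a smaller block on which they differ either preserves the label or strictly decreases its absolute value.

Let $n(d,i)$ be the largest size of a family of feasible regimes, on a block of height at most $d$ in the recursion of Lemma 7, whose pairwise labels have absolute value at most $i$. Then $n(d,0)\le1$ and $n(0,i)\le4N$. We claim that

$$n(d,i)\le2\,n(d-1,i)\,n(d-1,i-1).\tag{7}$$

Let $\mathcal R$ be such a family on a block $B$ that splits into $B_1$ and $B_2$. Write its members as $(\mathbf r_1,\mathbf r_2)$. A member is *row-minimal* if there is no $(\mathbf r_1,\mathbf r_2')\in\mathcal R$ with $\ell_{B_2}(\mathbf r_2,\mathbf r_2')=+i$. It is *column-minimal* if there is no $(\mathbf r_1',\mathbf r_2)\in\mathcal R$ with $\ell_{B_1}(\mathbf r_1,\mathbf r_1')=+i$.

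Every member has one of these properties. Otherwise, the ordered pair formed by $(\mathbf r_1,\mathbf r_2')$ and $(\mathbf r_1',\mathbf r_2)$ has label $+i$ on $B_1$ and label $-i$ on $B_2$. Its label on $B$ has absolute value at most $i$, so it would have to equal both.

At most $n(d-1,i)$ regimes $\mathbf r_1$ occur in $\mathcal R$. The row-minimal members with a given $\mathbf r_1$ have no pairwise label $\pm i$ on $B_2$, so there are at most $n(d-1,i-1)$ of them. The same count applies to the column-minimal members, which proves (7).

Because $d^i+d^{i-1}\le(d+1)^i$, induction gives

$$\log\big(2n(d,i)\big)\le(d+1)^i\log(8N).$$

For $d=O(\log m)$ and $i=h$, this bounds the number of feasible regimes on $E$. By convexity and uniqueness, every regime is taken on an interval of values of $\lambda$, and the flow is affine on this interval. Lemma 1 completes the proof. □

## 5. Lower Bounds

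### 5.1. Exponentially Many Breakpoints

It is convenient to describe the examples by capacities and a list of priorities.

**Lemma 10.** *Consider a graph with demands, capacities $u_e\in(0,\infty]$, and linear functions $c_1,\dots,c_r$ of the total flow, where $c_1$ is positive on every directed cycle. Let $0\le\lambda_0<\dots<\lambda_M$. Suppose that for every $\lambda_l$, the vector $(c_1,\dots,c_r)$ has a lexicographic minimum over the flows respecting the capacities, and that all minimizers have the same total flow $\zeta_l$ on a fixed edge.*

*If $\zeta_0,\dots,\zeta_M$ alternately increases and decreases strictly, then there are continuous marginal costs, nonnegative on $\mathbb R_{\ge0}$ and with at most two pieces each, for which (1) has at least $M-1$ breakpoints.*

**Proof.** The finitely many flow polyhedra have finitely many vertices and extreme rays. Hence, for small $\delta>0$, the lexicographic minimizers are exactly the minimizers of $\sum_i\delta^ic_i(\mathbf z)=\sum_eb_ez_e$, and every directed cycle has positive cost. Adding potential differences to the $b_e$ does not change the minimizers, so we may assume $b_e\ge0$.

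Let $f_e(x)=b_e+\varepsilon x+\rho\max\{0,x-u_e\}$. As $\rho\to\infty$, the optimal total flow tends to the capacitated optimum for the marginal costs $b_e+\varepsilon x$. As $\varepsilon\to0$, this optimum tends to the total flow of least norm among the lexicographic minimizers. For suitable $\varepsilon$ and $\rho$, the $M+1$ values therefore still alternate. □

For one commodity, we recover the example of Klimm and Warode [17, theorem 10]. Denote the levels of $G^{\mathsf B}_j$ by $\{s_i,t_i\}$, $0\le i\le j$, and send $\lambda\in[0,1]$ units from $s_0$ to $t_0$. The edges $(s_i,s_{i+1})$ and $(t_{i+1},t_i)$ have capacity $2^{-i-1}$. The edges $(s_i,t_{i+1})$, $(s_{i+1},t_i)$, and $(s_j,t_j)$ are uncapacitated. This graph is acyclic.

Maximize the flow on the capacitated edges level by level. The amount $w_i$ sent from $s_i$ to $t_i$ through the inner part then satisfies $w_0=\lambda$ and $w_{i+1}=\min\{w_i,2^{-i}-w_i\}$. At the multiples of $2^{-j}$, the flow $w_j$ on $(s_j,t_j)$ alternates between $0$ and $2^{-j}$. Lemma 10 gives $2^j-1$ breakpoints.

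With a second commodity, the same folding takes place on a fan.

**Theorem 4.** *For every $n$, there is a two-commodity instance with $7n+3$ edges on a fan that has at least $2^n-1$ breakpoints. Its marginal costs are continuous, nonnegative on $\mathbb R_{\ge0}$, and have at most two pieces each.*

**Proof.** Let $o$ be the hub, and let the rim be $c_0,a_1,b_1,c_1,\dots,a_n,b_n,c_n,a_{n+1}$. Put $\gamma_i=1-2^{-i}$, and let $W\ge2$. The edges are the following, with infinite capacity unless stated otherwise:

- $(o,c_0)$, with capacity $W$;
- $(o,a_i)$ and $(a_i,c_{i-1})$ for $1\le i\le n+1$, where $(o,a_i)$ has capacity $1+\gamma_i$ if $i\le n$;
- $(a_i,b_i)$, $(b_i,a_i)$, $(o,b_i)$, $(c_i,o)$, and $(c_i,b_i)$ for $1\le i\le n$, where $(c_i,b_i)$ has capacity $1$.

Commodity 1 has its source at $o$, demand $W$ at $c_0$, and demand $1$ at every $b_i$. Commodity 2 has supply $1$ at $c_i$ and demand $1$ at $a_i$ for $1\le i\le n$. We consider $\lambda=1+\eta$, where $\eta=\theta/W$ and $\theta\in[0,1]$.

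Let $U=\{c_0,b_1,c_1,\dots,b_n,c_n\}$. Our first priority is to minimize the total flow entering $U$. Every directed cycle enters $U$. This flow is at least $\lambda(W+n)$, with equality exactly when commodity 1 never leaves $U$ and commodity 2 never enters it.

Assume equality, and denote the total flows on $(a_i,c_{i-1})$, $(a_i,b_i)$, and $(b_i,a_i)$ by $w_i$, $p_i$, and $r_i$. The first two belong to commodity 1 and the third to commodity 2. By conservation, the edge $(o,a_i)$ carries $w_i+p_i$ units of commodity 1 and $\lambda-r_i$ units of commodity 2. The edge $(c_i,b_i)$ carries $w_{i+1}$ units of commodity 1 and $r_i$ units of commodity 2. The capacities and the demands at $c_0$ and $b_i$ give

$$w_1\ge\theta,\qquad p_i-r_i\le\gamma_i-\eta-w_i,\qquad w_{i+1}\le\min\{\lambda-p_i,\,1-r_i\}.\tag{8}$$

Next, we minimize $w_1$. Then, for $i=1,\dots,n$ in turn, we maximize the flow on $(o,a_i)$, minimize $p_i$, and maximize $w_{i+1}$. The best values allowed by (8) are

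$$w_1=\theta,\quad p_i=(\gamma_i-\eta-w_i)^+,\quad r_i=(w_i+\eta-\gamma_i)^+,\quad w_{i+1}=\min\{\lambda-p_i,1-r_i\}.$$

Because $0\le\eta\le\frac12\le\gamma_i\le1$, induction shows that all these values lie in $[0,1]$. They extend to a feasible flow: put $W$ units of commodity 1 on $(o,c_0)$, $\lambda-p_i-w_{i+1}$ on $(o,b_i)$, and $w_{n+1}$ on $(o,a_{n+1})$, and put $\lambda-r_i$ units of commodity 2 on $(c_i,o)$. Hence, every lexicographic minimizer has these values.

As $W\to\infty$, the recursion tends to

$$1-w_{i+1}=\big|(1-w_i)-2^{-i}\big|.$$

In the limit, $1-w_{n+1}$ alternates between $2^{-n}$ and $0$ at the $2^n+1$ multiples $\theta$ of $2^{-n}$. For large $W$, Lemma 10 applies with $M=2^n$. □

### 5.2. Quasi-Polynomially Many Breakpoints

We now use single-commodity electrical instances whose marginal costs are increasing piecewise linear bijections of $\mathbb R$. To obtain an instance of (1), replace an edge with marginal cost $f(x)$ by two antiparallel edges with marginal costs $f(x)$ and $-f(-x)$. Their optimal flows are the positive and negative parts of the electrical flow, so no breakpoint is lost.

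A function *has $\nu$ sign changes* if its values at some $\nu+1$ increasing arguments are nonzero and alternate in sign. A continuous piecewise linear function with $\nu$ sign changes has at least $\nu-1$ breakpoints. A *rescaled copy* of $g$ is a function $x\mapsto\alpha g(x/\alpha')$ with $\alpha,\alpha'>0$.

**Lemma 11.** *Let $g,\tilde g$ be increasing piecewise linear bijections such that $g-\tilde g$ has $\nu\ge1$ sign changes. For every $d$, there is an electrical instance on a fan with $O(2^d)$ edges in which every marginal cost is affine or a rescaled copy of $g$ or $\tilde g$, and the flow on an edge $e^*$ with linear marginal cost has $\nu^d$ sign changes on $\lambda>0$.*

**Proof.** A *program* is a composition of steps $u\mapsto u+a\lambda$, $u\mapsto f(u)$, and $u\mapsto f^{-1}(u)$, where $f$ is one of the permitted marginal costs. For fixed $\lambda$, it is an increasing bijection, and its inverse is a program of the same length.

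Let $P_0(u)=u+\lambda-1$, and define

$$P_{d+1}=P_d^{-1}\circ\tilde g_\eta^{-1}\circ g_\eta\circ P_d,$$

where $g_\eta(u)=\eta g(u/\eta)$, the function $\tilde g_\eta$ is defined likewise, and $\eta>0$ depends on $d$. The length of $P_d$ is $O(2^d)$. The sign of $P_{d+1}(0)$ is the sign of $g_\eta-\tilde g_\eta$ at $P_d(0)$.

Suppose that $P_d(0)$, as a function of $\lambda>0$, has $\nu^d$ sign changes. For small $\eta$, during each of them it passes in monotone order through all $\nu+1$ points that witness the sign changes of $g_\eta-\tilde g_\eta$. Thus, $P_{d+1}(0)$ has $\nu^{d+1}$ sign changes.

It remains to evaluate a program on a fan. After inserting identity steps, write it as

$$u_0=0,\qquad u_i=h_i^{-1}(u_{i-1}+a_i\lambda)\quad\text{for }1\le i\le n.$$

We arrange that $h_i^{-1}$ is a permitted marginal cost for odd $i$, that $h_i$ is one and $a_i=0$ for even $i$, and that $n$ is odd with $h_n$ the identity. Consider the system

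$$u_{i-1}+a_i\lambda-\varepsilon u_{i+1}=h_i(u_i),\qquad u_0=u_{n+1}=0.\tag{9}$$

The functions $h_i^{-1}$ are Lipschitz. Solving (9) forward, with the terms $\varepsilon u_{i+1}$ given, is therefore a contraction for small $\varepsilon$. Its fixed point tends to the values of the program as $\varepsilon\to0$.

Put $\delta_0=\delta_1=1$, $\delta_{i+1}=\varepsilon\delta_{i-1}$, and $U_i=\delta_iu_i$. Then (9) becomes

$$U_{i-1}-U_{i+1}+\delta_{i-1}a_i\lambda=\delta_{i-1}h_i(U_i/\delta_i).\tag{10}$$

For odd $i$, take a rim vertex $v_i$ with potential $U_i$ and demand $\delta_{i-1}a_i$. Its spoke is directed away from the hub and has marginal cost $\delta_ih_i^{-1}(x/\delta_{i-1})$. The hub has potential zero and the balancing demand. For even $i$, take a rim edge $(v_{i+1},v_{i-1})$ with flow $U_i$ and marginal cost $\delta_{i-1}h_i(x/\delta_i)$.

Equation (10) is flow conservation for odd $i$ and the optimality condition of the rim edge for even $i$. The last spoke $e^*$ carries $\delta_{n-1}u_n$, which has $\nu^d$ sign changes for small $\varepsilon$. □

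**Theorem 5.** *There are single-commodity instances on fans with $N^{\Omega(\log N)}$ breakpoints. Moreover, for every $r\ge1$, there is $j$ such that there are $s$-$t$ flow instances with no $G^{\mathsf B}_j$ minor and $2^{\Omega(\log^{r+1}N)}$ breakpoints.*

**Proof.** The *characteristic* of a connected electrical network with terminals $s,t$ maps the value of an $s$-$t$ flow to $\pi_t-\pi_s$. It is the derivative of the optimal cost and an increasing piecewise linear bijection. An edge can be replaced by a network whose characteristic is its marginal cost without affecting the other flows. Rescaling all marginal costs of a network rescales its characteristic.

Fix $d\ge2$, and let $\nu_r=2^{d^{r+1}}+1$. By induction on $r\ge0$, we construct two networks without a $Z_{2\cdot4^r}$ minor whose characteristics have a difference with $\nu_r$ sign changes. For fixed $r$, their size will be $2^{O(d)}$. For $r=0$, two single edges with $O(2^d)$ pieces suffice.

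For $r\ge1$, apply Lemma 11 to the two characteristics of the previous step. The flow on $e^*$ has $\nu_{r-1}^d\ge\nu_r+1$ sign changes. For $r=1$, this is an instance on a fan with size $O(4^d)$ and at least $2^{d^2}$ breakpoints, which proves the first statement.

Replace every edge whose marginal cost is not affine by the corresponding rescaled network. Add terminals $s$ and $t$, an edge $(s,v)$ whenever $q_v<0$, and an edge $(v,t)$ whenever $q_v>0$. Give these edges the marginal costs $\rho x/|q_v|$, and send $\lambda\sum_v\max\{q_v,0\}$ units from $s$ to $t$.

Up to a term that depends only on $\lambda$ and $\rho$, the new edges cost $\rho\sum_v(x_v-\lambda|q_v|)^2/(2|q_v|)$. As $\rho\to\infty$, the flow therefore converges to the flow for the demands $\lambda\mathbf q$. For large $\rho$, the sign changes on $e^*$ persist. This is the first network. It has size $2^{O(d)}$ and at least $\nu_r$ breakpoints.

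For the second network, add a small constant $\zeta>0$ to the marginal cost of $e^*$. At each flow value, the optimal cost changes by $\zeta x_{e^*}+o(\zeta)$. The difference of the two optimal cost functions thus has $\nu_r+1$ sign changes. By the mean value theorem, the difference of the characteristics has $\nu_r$ sign changes.

Finally, suppose that the graph has a $Z_{4\ell}$ minor, where $\ell=2\cdot4^{r-1}$. Deleting $s$, $t$, and the hub affects at most three levels, so a $Z_\ell$ minor remains. This graph is 2-connected, and every 2-connected subgraph of the remainder lies in one of the substituted networks. This contradicts the induction hypothesis. Hence, we may take $j=2\cdot4^r$. □

## 6. The Classification

**Proof of Theorem 1.** Part (i) is Theorem 2. Part (ii) follows from Theorems 3 and 5. The upper bounds in (iii) and (iv) were noted in Section 2. The lower bound in (iii) is the example following Lemma 10. The lower bound in (iv) is Theorem 4; for $k>2$, split one commodity into equal parts. □

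The single-commodity example following Lemma 10 has one source and one sink. Thus, on a minor-closed class, parametric $s$-$t$ flows also have quasi-polynomially many breakpoints if and only if the class omits a nested Braess graph. We conclude with two families to which this applies.

**Corollary 1.** *Fix $r$. If a graph becomes $K_4$-minor-free or $r$-outerplanar after deleting at most $r$ vertices, then every single-commodity instance on it has at most $2^{(\log N)^{O(1)}}$ breakpoints.*

**Proof.** Deleting $r$ vertices from a graph with a $Z_{(r+1)\ell}$ minor leaves a $Z_\ell$ minor. Both base classes are minor-closed, so by Theorem 3 it suffices to show that they omit a chain. Long chains have $K_4$ minors.

For the second class, consider a plane drawing of a long chain. Apart from a bounded number of levels at its ends, two consecutive levels form a 4-cycle to which the earlier and the later levels attach, as connected subgraphs, at alternating corners. This cycle therefore separates the first level from the last. Among many disjoint cycles of this kind, at least half separate the same end of the chain from the outer face. Hence, a sufficiently long chain is not $r$-outerplanar. □
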